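# Fully Polynomial Approximation of First Arrival Target Models with a Finite-Capacity Stock and a Binary Horizon

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Many systems that are judged by their reliability draw on a stock of limited capacity. A reservoir spills the water that it cannot hold, a full battery accepts no further charge, and an insurer distributes the capital that exceeds a dividend barrier. The state of such a system has a small part, such as the weather or the market regime, and a very large part, the stock. A battery may hold $10^9$ units and operate for $10^9$ stages, with an admissible failure probability of $10^{-6}$. These numbers take a few digits to write down, but dynamic programming treats every unit of stock separately. Measuring the stock in larger units is unsafe, because rounding errors accumulate over the stages and one missing unit can turn success into failure.

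Stochastic storage models go back to Moran [1]. Yu, Lin, and Yan [2], whose leading application was a hydropower reservoir, studied the probability that the total return before the first arrival at a target exceeds a given level. They singled out the single point and $\varepsilon$-optimization models as the most useful in practice. Applied to a reservoir, their algorithm enumerates all stocks and all return levels. Exact optimization is PSPACE-hard even for an acyclic process with a stock that only decreases [3]. References [4, 5] give approximation schemes for monotone dynamic programs and energy storage, in time polynomial in the logarithm of the capacity but also in the number of stages. Reference [6] approximates ruin probabilities for an unbounded stock in exponential time. For bounded stocks, [7] decides probability-one and positive-probability questions in polynomial time when every refill is complete, and [8] analyzes policies that are constant on intervals. To our knowledge, no earlier scheme for the optimal probability in these capacitated models is polynomial in the logarithms of both the capacity and the horizon.

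This paper gives such a scheme. The model is a finite Markov decision process (MDP) with one integer stock. An action may require a minimum stock, spill whatever exceeds a ceiling, and add or remove an amount. All data are rational and written in binary. Let $J_H$ be the best success probability among policies of expected duration at most $H$. We compute a policy whose success probability is at least

$$J_H-\varepsilon J_H(1-J_H)-\delta \tag{1}$$

in deterministic time polynomial in the length of the input, $\log H$, $1/\varepsilon$, and $\log(1/\delta)$. The capacity, the initial stock, and all stock requirements are respected exactly. Apart from $\delta$, the error is relative for both the reliability and the risk. The bound $H$ restricts only the policies with which we compare, and it is automatic in transient and discounted models. Without any such bound, we show that approximation within a constant is NP-hard.

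As a consequence, the single point and local stochastic order models of [2], enlarged by a stock, can be solved approximately in polynomial time. This result assumes nonnegative rewards with a positive total on every cycle. It also relaxes the return level by a factor $1-\varepsilon$, which cannot be avoided unless P = NP.

The main difficulty is that a ceiling destroys any reserve of stock that has been set aside to absorb approximation errors, and it may do so exponentially often. We therefore cut the process at polynomially many stocks placed geometrically below the ceilings. Between two cuts, the process is optimized from coarse to fine scales by small linear programs. The rounding losses are then charged to the kinks of a convex function of the optimal value, so that they do not grow with the number of cuts.

Several tools are borrowed. Compression of monotone functions comes from [4], and the moment property of splines from [9]. Shifting and smoothing is familiar from Bellman equations [10], and linear programs in finitely many moments of occupation measures appear in [11]. The use of an approximate oracle in the ellipsoid method follows [12, 13].

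Section 2 describes the model. Section 3 constructs the linear program for one scale, and Section 4 joins the scales together. A verifiable optimality condition is derived in Section 5, and the main result, Theorem 5, is proved in Section 6. It is applied to the first arrival target distribution function in Section 7. Section 8 shows why the restrictions are needed.

## 2. MODEL DESCRIPTION

Let $S$ be a finite *state space*. Each $i\in S$ has a finite, possibly empty, action set $A(i)$, and $q(j\mid i,a)$ is a rational transition law. Let the integer $C\ge1$ be the *capacity*. Each action carries three integers: a *requirement* $b=b(i,a)$, a *ceiling* $c=c(i,a)$, and an *increment* $w=w(i,a)$. They satisfy

$$0\le b\le c\le C,\qquad b+w\ge0,\qquad c+w\le C.$$

A *configuration* is a pair $\xi=(i,z)$, where the integer $z\ge0$ is the *stock*. Action $a$ is available at $(i,z)$ if $z\ge b$. With probability $q(j\mid i,a)$ it leads to

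$$\bigl(j,\ \min\{z,c\}+w\bigr). \tag{2}$$

The initial configuration is $\xi_0=(i_0,z_0)$, with $z_0\le C$. Stocks above $C$ are admitted for convenience and behave like $C$. The configuration at stage $n$ is $(Y_n,Z_n)$.

For example, $(b,c,w)=(0,C-y,y)$ is an inflow of $y$ units with spill, and $(y,C,-y)$ is a release of $y$ units. The triple $(0,0,y)$ resets the stock to $y$, and $(y,C,0)$ tests that it is at least $y$. Random amounts are obtained through intermediate states.

A *policy* may use the history and may randomize. At each stage it either chooses an available action or stops. Let $\sigma$ be the stopping time and $g:S\to[0,1]$ a rational *payoff*. Put

$$J(\pi)=E_\pi[g(Y_\sigma);\ \sigma<\infty],\qquad J_H=\sup\{J(\pi):E_\pi\sigma\le H\}. \tag{3}$$

Let $J_\infty$ be the supremum over all policies. If $g$ is the indicator of a goal set, then $J(\pi)$ is the probability of stopping in that set. Ruin is a configuration with payoff $0$ and no available action.

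*Property 1.* Suppose that a policy is allowed to discard stock at any time. Then a policy that never discards, started with at least the same stock, can produce the same law of states, actions, and stopping time.

*Proof.* Simulate the first policy with a fictitious stock. The map (2) is nondecreasing in $z$, so the true stock is never below the fictitious one. Every action chosen is therefore available. ∎

From now on, discarding is allowed. Property 1 also shows that the model covers every nondecreasing stock update given by a list of intervals on each of which it is constant or a translation. Each interval becomes one action, and the interval that contains $z$ gives the largest next stock. The update $\max\{z-y,0\}$ is an example.

We write $\langle\nu,\varphi\rangle=\sum_\xi\nu(\xi)\varphi(\xi)$. A *routine* from $\xi$, with *law* $\omega$ and *error* $\theta$, is a policy started at $\xi$ together with a finitely supported probability $\omega$ on configurations such that

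$$E[\varphi(Y_\sigma,Z_\sigma);\ \sigma<\infty]\ge\langle\omega,\varphi\rangle-\theta
\qquad\text{whenever }0\le\varphi\le1. \tag{4}$$

*Property 2.* Run a routine with law $\nu$ and error $\theta$. If it stops at $\xi$, continue with a routine from $\xi$ with law $\omega_\xi$ and error $\theta'$. The result is a routine with law $\sum_\xi\nu(\xi)\omega_\xi$ and error $\theta+\theta'$.

This follows by applying (4) to the second routine, and then to the first with the function $\xi\mapsto\langle\omega_\xi,\varphi\rangle$.

To *compute a policy* means to output a controller with a description and a memory of polynomial length, whose decision probabilities can be evaluated in polynomial time. We use the standard facts that finite stopping problems have optimal stationary policies and can be solved by linear programming [14].

## 3. BASIC PROPERTIES OF THE SMOOTHED OCCUPATION MEASURES

In this section the process is kept away from the ceilings, so that (2) is a translation. We show that its occupation measure can then be moved to a coarse grid with exponentially small error.

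All measures are finitely supported and may be signed, and $\|\cdot\|$ is the $\ell_1$ norm. Fix integers $d,h\ge1$, and put $\tau=2^{1-d}$. Let $\kappa$ and $\bar\kappa$ be the probabilities on the integers with generating functions

$$\kappa(X)=\left(\frac{1-X^h}{h(1-X)}\right)^d,\qquad
\bar\kappa(X)=\left(\frac{1-X^{12h}}{12h(1-X)}\right)^d. \tag{5}$$

They are supported in $[0,dh]$ and $[0,12dh]$, respectively. Define

$$(R\mu)(z)=\begin{cases}h\,(\kappa*\mu)(z),& h\text{ divides }z,\\ 0,&\text{otherwise.}\end{cases} \tag{6}$$

On measures that are also indexed by states or actions, convolution and $R$ act on the stock alone.

Consider a convolution of a bounded number of the kernels (5). By binomial expansion, the mass that it gives to a point or an interval is a sum of $O(d^2)$ terms involving binomial coefficients of lower index $O(d)$. Such masses can therefore be computed exactly in time polynomial in $d$ and $\log h$.

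THEOREM 1. *The operator $R$ sends the unit mass at $z$ to a probability on $[z,z+dh]$. Moreover, for every $\mu$,*

$$\|\bar\kappa*(R\mu-\kappa*\mu)\|\le\tau\|\mu\|. \tag{7}$$

*Proof.* The case $h=1$ is trivial. Let $h\ge2$. By linearity, we may take $\mu$ to be the unit mass at $z$. After translation by $-z$, the measure $R\mu-\kappa*\mu$ has the generating function

$$P(X)=\sum_{\zeta^h=1,\ \zeta\ne1}\zeta^z\kappa(\zeta X).$$

By (5), each summand vanishes to order $d$ at $X=1$. In particular $P(1)=0$, so $R\mu$ is a probability and $\|P\|\le2$.

Write $P=(1-X)^dQ$. The degree of $Q$ is at most $d(h-1)-d$. Expanding $Q=P\,(1-X)^{-d}$ up to this degree gives

$$\|Q\|\le2\sum_{t=0}^{d(h-1)-d}\binom{t+d-1}{d-1}
=2\binom{d(h-1)}{d}\le2(3h)^d.$$

Finally, $\bar\kappa P=(12h)^{-d}(1-X^{12h})^dQ$. Its norm is at most $(12h)^{-d}\,2^d\cdot2(3h)^d=\tau$. ∎

Put $s=32dh$, and let $\lambda>0$ be rational. Let $D$ be a listed union of sets $\{i\}\times I$, where each $I$ is an interval of at most $8s$ stocks. A policy is called *confined* if it never discards, satisfies $E\sigma\le1/\lambda$, and uses action $a$ at $(i,z)$ only when

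$$(i,z)\in D,\qquad b(i,a)\le z\le c(i,a)-s. \tag{8}$$

THEOREM 2. *Let $G(i,\cdot)$, $i\in S$, be listed nondecreasing step functions, and let $(i_1,z_1)$ be a configuration. One can compute a routine from $(i_1,z_1+s)$, with error $\tau(4/\lambda+3)$, whose law $\tilde\nu$ satisfies*

$$\langle\tilde\nu,G\rangle\ge E_\pi G(Y_\sigma,Z_\sigma)$$

*for every confined policy $\pi$ from $(i_1,z_1)$. The routine, and the mass of any interval under $\tilde\nu$, are computed in time polynomial in $d$ and the binary length of the data.*

*Proof.* For a measure $\mu$ on triples $(i,a,z)$, define

$$(B\mu)(j,z)=\sum_a\mu(j,a,z)-\sum_{i,a}q(j\mid i,a)\,\mu\bigl(i,a,z-w(i,a)\bigr).$$

The operator $B$ commutes with convolution, and $\|B\mu\|\le2\|\mu\|$. Let $\iota$ be the unit mass at $(i_1,z_1)$. For a confined policy, let $\mu(i,a,z)$ be the expected number of uses of $a$ at $(i,z)$, and let $\nu$ be the law of the final configuration. Counting arrivals and departures gives

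$$B\mu+\nu=\iota,\qquad\|\mu\|\le1/\lambda. \tag{9}$$

*Step 1: The linear program.* Introduce a variable $\mu'(i,a,y)\ge0$ for each multiple $y$ of $h$ that lies in $[z,z+dh]$ for some $z$ satisfying (8). Introduce a variable $\nu'(j,y)\ge0$ for each $j$ and each multiple $y$ of $h$ that lies at most $dh$ above $z_1$, or at most $dh$ above some $z+w(i,a)$ with $(i,a,z)$ satisfying (8). For each choice of states and action, an interval of $D$ contributes $O(d)$ variables.

Put $\Delta=B\mu'+\nu'-\kappa*\iota$. Maximize $\langle\nu',G\rangle$ subject to

$$\|\mu'\|\le1/\lambda,\qquad\|\nu'\|=1,\qquad
\|R(\bar\kappa*\Delta)\|\le\tau(2/\lambda+1). \tag{10}$$

Each variable affects $R(\bar\kappa*\Delta)$ at $O(d)$ grid points per state. With auxiliary variables for the absolute values, (10) is thus a rational linear program of polynomial size.

Given a confined policy, take $\mu'=R\mu$ and $\nu'=R\nu$. By (9),

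$$\Delta=B(R\mu-\kappa*\mu)+(R\nu-\kappa*\nu).$$

Theorem 1 gives $\|\bar\kappa*\Delta\|\le\tau(2/\lambda+1)$. Since $R$ does not increase norms, (10) holds. Since $R$ moves mass only upward, $\langle\nu',G\rangle\ge\langle\nu,G\rangle$. Immediate stopping is confined, so the program is feasible. Its optimum is at least the payoff of every confined policy.

*Step 2: Smoothing.* Take an optimal vertex $(\mu',\nu')$, and put

$$\Lambda=\bar\kappa*\kappa*\bar\kappa,\qquad
\tilde\mu=\Lambda*\mu',\qquad\tilde\nu=\Lambda*\nu',\qquad
\tilde\iota=\Lambda*\kappa*\iota.$$

Apply (7) to $\bar\kappa*\Delta$, whose norm is at most $2/\lambda+2$. Together with (10), this yields

$$\|B\tilde\mu+\tilde\nu-\tilde\iota\|=\|\Lambda*\Delta\|\le\tau(4/\lambda+3). \tag{11}$$

The kernel $\Lambda$ is supported in $[0,25dh]$. Hence $\langle\tilde\nu,G\rangle\ge\langle\nu',G\rangle$, and $\tilde\iota$ is supported on stocks in $[z_1,z_1+s]$. Also, $\tilde\mu(i,a,z)>0$ implies $b(i,a)\le z\le c(i,a)$. At such a stock the action is available and nothing is spilled.

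*Step 3: The routine.* From $z_1+s$, discard down to a stock drawn from $\tilde\iota$. Let $m(\xi)=\tilde\nu(\xi)+\sum_a\tilde\mu(\xi,a)$. At $\xi$, choose $a$ with probability $\tilde\mu(\xi,a)/m(\xi)$, and stop otherwise. If $m(\xi)=0$, stop.

For $0\le\varphi\le1$, let $f(\xi)\in[0,1]$ be the expected payoff $\varphi$ of this rule from $\xi$, with payoff $0$ if it never stops. For $\xi=(i,z)$,

$$m(\xi)f(\xi)=\tilde\nu(\xi)\varphi(\xi)
+\sum_a\tilde\mu(\xi,a)\sum_jq(j\mid i,a)f\bigl(j,z+w(i,a)\bigr).$$

Summing over $\xi$ gives $\langle B\tilde\mu+\tilde\nu,f\rangle=\langle\tilde\nu,\varphi\rangle$. By (11), $\langle\tilde\iota,f\rangle\ge\langle\tilde\nu,\varphi\rangle-\tau(4/\lambda+3)$, which is (4). ∎

The routine needs $s$ extra units of initial stock. The next section removes this reserve one scale at a time.

## 4. CUT-AND-PASTE PROPERTIES OF THE ROUTINES

Fix an integer $H\ge1$ and rationals $\varepsilon,\delta\in(0,1/4]$. Put

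$$\lambda=\frac{\delta}{8H},\qquad K=\lceil\log_2C\rceil+2,\qquad
\theta=\frac{\delta\lambda}{32K}. \tag{12}$$

Let $d$ be the least power of two such that $2^{1-d}(4/\lambda+3)\le\theta$. In Sections 4–6, *polynomial* means polynomial in $1/\varepsilon$ and the binary length of the data, including $H$ and $\delta$.

The analysis uses the *value function* with a charge $\lambda$ per stage,

$$U(\xi)=\sup_\pi E_\pi[g(Y_\sigma)-\lambda\sigma\mid(Y_0,Z_0)=\xi]. \tag{13}$$

The algorithm never computes $U$. By Property 1, $U$ is nondecreasing in the stock, and $g(i)\le U(i,z)\le U(i,C)\le1$. Also $U(\xi_0)\ge J_H-\delta/8$.

Fix a deterministic stationary optimal policy $\pi^*$ for (13) that never discards. Since $U\ge0$, it has $E\sigma\le1/\lambda$ from every configuration. Each of its actions raises the expectation of $U$ by $\lambda$. Thus, for any stopping time $\sigma'\le\sigma$,

$$E_{\pi^*}U(Y_{\sigma'},Z_{\sigma'})\ge U(Y_0,Z_0). \tag{14}$$

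The *anchor stocks* are $0$, $z_0$, $C$, all ceilings $c(i,a)$, and all nonnegative numbers $c(i,a)-2^k$ with $k=0,1,\dots$. Let $N$ be the set of configurations whose stock is an anchor stock. Its members are called *anchors*, and there are polynomially many of them.

Let $v:N\to[0,1]$ be a rational vector of trial values. A *table* is a finite set of routines whose laws are supported on $N$ and which stop only at anchors. It must contain, for each anchor, the routine that stops there at once. Its *error* is the largest error of its routines, and its *entries* are their starting configurations. A table defines the nondecreasing step functions

$$G(i,z)=\max\{\langle\omega,v\rangle:\ \omega\text{ is the law of one of its routines from some }(i,y),\ y\le z\}. \tag{15}$$

To *call the table* at $(i,z)$ is to discard down to the entry of a maximizing routine and run that routine. Ties are broken in a fixed order.

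For a function $\psi$ and an integer $\eta\ge0$, the table is *$(\psi,\eta)$-accurate* if

$$G(i,z+\eta)\ge\psi\bigl(U(i,z)\bigr)\qquad\text{for all }i,z. \tag{16}$$

THEOREM 3. *Let $\eta\ge128d$ be a power of two. Put $\eta'=\eta/2$ if $\eta\ge256d$, and $\eta'=0$ otherwise. From a table, $v$, and $\eta$, one can compute in polynomial time a new table whose error is larger by at most $\theta$ and which has the following property.*

*Let $\psi:[0,1]\to\mathbb R$ be any convex increasing function with $\psi(U)\le v$ on $N$. If the old table is $(\psi,\eta)$-accurate, then the new one is $(\psi,\eta')$-accurate.*

*Proof.* Let $G$ belong to the old table, all of whose routines are retained. Let $D_0$ be the set of configurations $(i,z)$ such that $y-\eta\le z<y$ for some entry $(i,y)$. Outside $D_0$, accuracy of the old table gives

$$G(i,z)=G(i,z+\eta)\ge\psi(U(i,z)). \tag{17}$$

Thus only $D_0$ needs attention.

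*Case I: $\eta\ge256d$.* Put $h=\eta/(256d)$. Then $s=32dh=\eta/8$ is a power of two. Let $D$ be $D_0$ shifted upward by $s$.

For $(i,z)\in D_0$, let $y$ be the least multiple of $2s$ with $y\ge z$. At most five pairs $(i,y)$ arise from each entry. For each such pair, apply Theorem 2 to $D$, $G$, and $(i,y+s)$, and follow the resulting routine by a call of the old table. By Property 2, this is a routine from $(i,y+2s)$ with the required error. Its law $\omega$ is computed from the masses of the intervals between consecutive entries. Add it to the table.

We claim that

$$\langle\omega,v\rangle\ge\psi(U(i,y)). \tag{18}$$

This suffices, because $y+2s\le z+\eta/2$ and $U(i,y)\ge U(i,z)$.

To prove (18), run $\pi^*$ from $(i,y)$. Let $\sigma'$ be the first time at which the configuration $(j,t)$ satisfies one of the following conditions:

(a) $(j,t)\notin D_0$;

(b) the interval $[t,t+s]$ contains an anchor stock;

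(c) $\pi^*$ stops, or chooses an action whose ceiling is below $t$.

Before $\sigma'$, the chosen action has $b\le t\le c$. If $c\le t+2s$, then $c$ or $c-s$ would be an anchor stock in $[t,t+s]$. Hence $c>t+2s$. The same actions, applied with $s$ more units of stock and stopped at $\sigma'$, therefore form a confined policy from $(i,y+s)$.

At time $\sigma'$ we have

$$G(j,t+s)\ge\psi(U(j,t)). \tag{19}$$

In case (a), this follows from (17). In the other cases there is an anchor $(j,t')$ with $t'\le t+s$ and $U(j,t')\ge U(j,t)$. In case (b), take the anchor stock in $[t,t+s]$. If $\pi^*$ stops, take $t'=0$, since $U(j,t)=g(j)\le U(j,0)$. If it spills, take the ceiling of its action, at which that action has the same effect. For this anchor,

$$G(j,t+s)\ge v(j,t')\ge\psi(U(j,t'))\ge\psi(U(j,t)),$$

which proves (19). Theorem 2, (19), Jensen's inequality, and (14) now give

$$\langle\omega,v\rangle\ge E\,G(Y_{\sigma'},Z_{\sigma'}+s)
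\ge\psi\bigl(E\,U(Y_{\sigma'},Z_{\sigma'})\bigr)\ge\psi(U(i,y)).$$

*Case II: $\eta=128d$.* Now $D_0$ has polynomially many elements. Solve exactly the finite stopping problem with dynamics (2), payoff $G$, and compulsory stopping outside $D_0$. Take an optimal stationary policy that stops wherever the value is zero. It stops almost surely, because a closed class without stopping has value zero. Its final law is found by solving linear equations.

For each $\xi\in D_0$, add the routine that runs this policy from $\xi$ and then calls the old table. Compare it with $\pi^*$, run until it stops or leaves $D_0$. At that time $G\ge\psi(U)$, either by (17) or by the anchor at stock $0$. Jensen's inequality and (14) show that the new routine has $\langle\omega,v\rangle\ge\psi(U(\xi))$.

In neither case does the construction use $\psi$ or $U$. ∎

## 5. THE VALUE FUNCTION AND A VERIFIABLE OPTIMALITY CONDITION

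Repeated use of Theorem 3 would make the tables exponentially large, so they must be pruned. A fixed loss from pruning cannot be afforded, since an anchor may be revisited exponentially often. We make the loss proportional to the distance from the trial value of one anchor. The following function is designed to absorb such a loss.

Put $\alpha=\varepsilon/|N|$ and

$$\chi(t)=t-\alpha\sum_{\xi\in N}\bigl(\min\{t,U(\xi)\}-tU(\xi)\bigr),\qquad0\le t\le1. \tag{20}$$

*Property 3.* The slopes of $\chi$ lie in $[1-\varepsilon,1+\varepsilon]$, and

$$t-\varepsilon t(1-t)\le\chi(t)\le t.$$

For every $\xi\in N$, the function $\chi(t)-\frac\alpha2|t-U(\xi)|$ is convex.

*Proof.* For $u\in[0,1]$, the function $\min\{t,u\}-tu$ lies between $0$ and $t(1-t)$, and its slopes lie in $[-1,1]$. It equals an affine function minus $|t-u|/2$. ∎

THEOREM 4. *Let $v:N\to[0,1]$ be rational, with $v(i,z)\ge g(i)$ on $N$. In polynomial time one can do one of the following.*

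I. *Find an anchor $o$ and a routine from $o$ which stops only at anchors, has error at most $K\theta$, and has a law $\omega$ on $N$ satisfying*

$$\langle\omega,v\rangle\ge v(o)+\lambda/3. \tag{21}$$

II. *Assert correctly that $v\ge\chi(U)$ on $N$.*

*Proof.* Put $\beta=\alpha/(4K)$. The following procedure is carried out for each $o\in N$.

*Step 1: The procedure.* Form a grid of values consisting of $v(o)$ and the numbers $v(o)\pm\theta(1+\beta)^n$, $n=0,1,\dots$, up to the first $n$ with $\theta(1+\beta)^n\ge1$. The grid has polynomial size.

To *prune* a table, keep the immediate stopping routines at the anchors. In addition, for each state $i$ and grid value $t$, keep a routine of lowest initial stock among those that start in state $i$ and have $\langle\omega,v\rangle\ge t$, if there is one. The pruned table has polynomial size. Its function (15) is at least $G$ rounded down to the grid, and hence at least $\rho(G)$, where

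$$\rho(t)=t-\beta|t-v(o)|-\theta. \tag{22}$$

Start with the table of immediate stopping routines. Let $\eta_0$ be the least power of two that is at least $\max\{C,256d\}$. Apply Theorem 3 and prune, repeatedly, until $\eta=0$. This takes at most $K$ rounds, so the final table has error at most $K\theta$.

For each action available at $o$, form the routine that takes this action and then calls the final table. If one of these routines satisfies (21), return it. If none does, for any $o$, assert II.

All numbers have polynomial length. Indeed, the length of a vertex of (10) does not depend on the objective, and the same is true of the final laws in Case II of Theorem 3. Each round therefore multiplies a common denominator of the laws by an integer of polynomial length. Calls to earlier tables are stored as pointers.

*Step 2: A comparison function.* It remains to show that the procedure returns a routine whenever II is false. Suppose that

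$$M=\max_{\xi\in N}\bigl(\chi(U(\xi))-v(\xi)\bigr)>0.$$

Consider the run for an anchor $o$ at which the maximum is attained. Put $u=U(o)$ and

$$\psi_k(t)=\chi(t)-M-2k\beta|t-u|-2k\theta,\qquad0\le k\le K. \tag{23}$$

Since $2k\beta\le\alpha/2$, Property 3 shows that $\psi_k$ is convex, with slopes in $[1/2,2]$. The definition of $M$ gives

$$\psi_k(U)\le v\ \text{ on }N,\qquad\psi_k(u)=v(o)-2k\theta.$$

Consequently $|\psi_k(t)-v(o)|\le2|t-u|+2k\theta$. As $2k\beta\le1$, we obtain for $k<K$

$$\rho(\psi_k(t))\ge\psi_k(t)-2\beta|t-u|-2\theta=\psi_{k+1}(t). \tag{24}$$

The initial table is $(\psi_0,\eta_0)$-accurate, because

$$G(i,z+\eta_0)\ge v(i,C)\ge\psi_0(U(i,C))\ge\psi_0(U(i,z)).$$

The function $\rho$ is increasing. Hence, by Theorem 3 and (24), one round turns a $(\psi_k,\eta)$-accurate table into a $(\psi_{k+1},\eta')$-accurate one. The final table therefore satisfies $G\ge\psi_K(U)$ everywhere.

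*Step 3: The first action.* Write $o=(i,z)$. The policy $\pi^*$ does not stop at $o$, since otherwise $v(o)\ge g(i)=u\ge\chi(u)$, contrary to $M>0$. Its action at $o$ thus satisfies $E\,U(Y_1,Z_1)=u+\lambda$. For the routine built from this action, Jensen's inequality gives

$$\langle\omega,v\rangle=E\,G(Y_1,Z_1)\ge\psi_K(u+\lambda)
\ge v(o)-2K\theta+\lambda/2.$$

By (12), this implies (21). ∎

## 6. OPTIMIZATION IN POLYNOMIAL TIME

Theorem 4 either certifies a trial vector or rejects it by a linear inequality. We now collect enough of these inequalities to assemble a policy.

We use the central-cut ellipsoid method [13, Theorem 3.2.1] in the following form. A ball and a volume bound are given. The method queries polynomially many points of polynomial length. Suppose that each query is answered by a halfspace that excludes the queried point. Then the points of the ball that lie in all these halfspaces form a set whose volume is at most the bound. The running time is polynomial in the dimension and the binary lengths of the radius, the bound, and the answers.

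THEOREM 5. *For the model of Section 2, let an integer $H\ge1$ and rationals $\varepsilon,\delta\in(0,1/4]$ be given. In deterministic time polynomial in $1/\varepsilon$ and the binary length of the data, one can compute a policy $\hat\pi$ and a probability vector $\hat p$ on $S$ such that*

$$\langle\hat p,g\rangle\ge J_H-\varepsilon J_H(1-J_H)-\delta/2, \tag{25}$$

$$E_{\hat\pi}[\varphi(Y_\sigma);\ \sigma<\infty]\ge\langle\hat p,\varphi\rangle-\delta/2
\qquad\text{for all }\varphi:S\to[0,1]. \tag{26}$$

*In particular, $J(\hat\pi)\ge J_H-\varepsilon J_H(1-J_H)-\delta$.*

*Proof.* Fix a rational $t\in[0,1]$. We first give a test that either proves $\chi(U(\xi_0))\le t$, or produces $(\hat\pi,\hat p)$ satisfying (26) and $\langle\hat p,g\rangle\ge t$.

If $t\le g(i_0)$, immediate stopping suffices. Otherwise, consider the nonempty box

$$\mathcal Q=\{v\in\mathbb R^N:\ g(i)\le v(i,z)\le1,\ \ v(\xi_0)\le t\}.$$

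Put $\zeta=\lambda/100$, and measure distances in the maximum norm. Run the ellipsoid method in a ball containing $[-1,2]^N$, with volume bound $\zeta^{|N|}$.

If a query $x$ is farther than $\zeta$ from $\mathcal Q$, answer with a violated constraint of the box enlarged by $\zeta$. Otherwise apply Theorem 4 to a nearest point $v\in\mathcal Q$. Outcome II proves $\chi(U(\xi_0))\le t$ and ends the test. In outcome I, record the routine and answer with the halfspace

$$\{x':\ \langle\omega,x'\rangle-x'(o)\le\lambda/4+2\zeta\}.$$

This excludes $x$, because $\langle\omega,x\rangle-x(o)\ge\lambda/3-2\zeta>\lambda/4+2\zeta$.

Suppose that outcome II never occurs. Then no $v\in\mathcal Q$ satisfies

$$v(o)\ge\langle\omega,v\rangle-\lambda/4\qquad\text{for all recorded routines.} \tag{27}$$

Otherwise the cube of radius $\zeta$ about $v$ would lie in every halfspace returned, and its volume exceeds the bound.

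Form a finite stopping problem on $N$. At an anchor one may stop with payoff $g$, or pay $\lambda/4$ and move according to the law of a recorded routine from that anchor. Its value $v^*$ lies between $g$ and $1$ and satisfies (27). Therefore $v^*(\xi_0)>t$.

Compute an optimal stationary policy for this finite problem, and let $\hat p$ be the law of its final state. Then $\langle\hat p,g\rangle>t$. Since $v^*\ge0$, the expected number of moves is at most $4/\lambda$.

Let $\hat\pi$ follow this policy, running the corresponding routine for each move. By (4), the actual outcome of a routine can be coupled with a sample from its law so that they differ with probability at most $K\theta$. Here a routine that never stops counts as a difference. The two processes therefore differ with probability at most $4K\theta/\lambda=\delta/8$. This proves (26) and completes the test.

Bisection on $t$ to accuracy $\delta/4$ now gives a pair satisfying (26) and

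$$\langle\hat p,g\rangle\ge\chi(U(\xi_0))-\delta/4.$$

We have $U(\xi_0)\ge J_H-\delta/8$, and $\chi$ is increasing with slopes at most $2$. Property 3 yields (25). The controller has to remember only its current routine and its fictitious stock. ∎

COROLLARY 5.1. *No separate horizon bound is needed in the following two cases.*

I. *Suppose that, when the stock and voluntary stopping are ignored, every policy from every state almost surely reaches a state without actions. Then Theorem 5 holds with $J_\infty$ in place of $J_H$.*

II. *Suppose that every state has an action with $b=0$. Let rational rewards $r(i,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$ be given in binary. Then the guarantee (1) can be achieved in polynomial time for the criterion $(1-\gamma)E\sum_n\gamma^nr_n$, where $r_n$ is the reward at stage $n$, with its optimal value in place of $J_H$.*

*Proof.* In case I, let $p$ be the least positive transition probability. Under any policy, a state without actions is reached within $|S|$ stages with probability at least $p^{|S|}$. Thus $H=\lceil|S|p^{-|S|}\rceil$ covers all policies.

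In case II, let each action lead with probability $1-\gamma$ to a new terminal state with payoff $r(i,a)$, and give the old states payoff $0$. Take $H=\lceil1/(1-\gamma)\rceil$. A voluntary stop can be replaced by any continuation without loss. ∎

COROLLARY 5.2. *Let $J^1,\dots,J^m$ be the criteria (3) for payoffs $g^1,\dots,g^m$, and let $p_1,\dots,p_m\in[0,1]$ be rational. Put*

$$\Gamma_H=\inf_{\pi:\,E_\pi\sigma\le H}\ \max_k\bigl(p_k-J^k(\pi)\bigr).$$

*In polynomial time one can compute a single policy $\hat\pi$ with $J^k(\hat\pi)\ge p_k-\Gamma_H-\varepsilon$ for all $k$.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. We use the multiplicative weights bound [15, Theorem 2.1]. Start with equal weights, and in round $t$ multiply weight $k$ by $1-\varepsilon a_k^t$, where $|a_k^t|\le1$. Let $y^t$ be the normalized weights before this update. After $n\ge\max\{1,\varepsilon^{-2}\ln m\}$ rounds,

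$$\frac1n\sum_ta_k^t\ge\frac1n\sum_t\langle y^t,a^t\rangle-2\varepsilon\qquad\text{for every }k.$$

In round $t$, apply Theorem 5 to $g=\sum_ky_k^tg^k$ with $\delta=\varepsilon$. Let $a_k^t$ be $\langle\hat p,g^k\rangle-p_k$, rounded down to a multiple of $\varepsilon$. For this payoff, $J_H\ge\sum_ky_k^tp_k-\Gamma_H$. Hence $\langle y^t,a^t\rangle\ge-\Gamma_H-3\varepsilon$.

By (26), the uniform mixture of the $n$ policies has $J^k\ge p_k-\Gamma_H-6\varepsilon$ for every $k$. The rounding keeps the weights of polynomial length. Replace $\varepsilon$ by $\varepsilon/6$. ∎

## 7. OPTIMIZATION OF THE FIRST ARRIVAL TARGET DISTRIBUTION FUNCTION

We now add a return to the model. In the reservoir problem of [2], the stock is the water and the return is the electric energy generated.

Let $S_0\subset S$ be a *target set* of states without actions, and let $T$ be the first arrival time at $S_0$. Every other state has an action with $b=0$, for instance a shutdown. Let the running rewards $r(i,a)$ and exit rewards $e(j)$ be nonnegative integers. We assume that every cycle of the transition graph has positive total reward. This holds, in particular, under the assumption $r_{\min}>0$ of [2].

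The return $W$ is the sum of the running rewards before $T$ and the exit reward $e(Y_T)$. It is infinite when $T=\infty$. For the fixed initial configuration, put

$$V(\pi,x)=P_\pi\{W>x\},\qquad V^*(x)=\sup_\pi V(\pi,x),$$

$$\varepsilon^*(l)=\inf_\pi\ \sup_{0\le x\le l}\bigl(V^*(x)-V(\pi,x)\bigr). \tag{28}$$

Thus $\varepsilon^*(l)$ is the infimum of the tolerances at which the local stochastic order model has a solution from this configuration.

Treat the exit reward as the reward of one additional stage, and let $W_n$ be the return after $n$ stages. We record it by a randomized counter of the kind introduced by Morris [16]. Take a rational $\gamma$ between one half of $\varepsilon^2/(24\ln(2/\delta))$ and that number. Define the grid

$$y_0=0,\qquad y_{k+1}=y_k+\max\{1,\lfloor\gamma y_k\rfloor\}.$$

It has $O(\gamma^{-1}\log(l+2))$ points in $[0,l]$. Put $\hat W_0=0$. After a reward $r$, obtain $\hat W_{n+1}$ by rounding $\hat W_n+r$ at random to a neighboring grid point, without bias. The sequence $\hat W_n$ is nondecreasing.

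*Property 4.* Fix $x\ge0$ and any policy, which may observe the counter. With probability at least $1-\delta$, for all $n$,

$$\max\{W_n,\hat W_n\}>x\quad\Longrightarrow\quad\min\{W_n,\hat W_n\}>(1-\varepsilon)x. \tag{29}$$

*Proof.* For $x=0$ this is immediate, because $1$ is a grid point. Let $x>0$. By monotonicity, it suffices to consider the first stage at which the maximum exceeds $x$. If the reward of that stage exceeds $2x$, then both numbers exceed $x$.

Sum the rounding errors up to that stage, omitting the last one if its reward exceeds $2x$. This sum is a martingale. Each number rounded is at most $3x$. An error following a reward $r$ therefore has absolute value at most $3\gamma x$ and conditional variance at most $3\gamma xr$. The rewards involved total at most $3x$, so the conditional variances total at most $9\gamma x^2$.

Freedman's inequality [17] states that a martingale starting at zero, with increments bounded by $a$ and total conditional variance at most $v$, reaches absolute value $t$ with probability at most $2\exp(-t^2/(2v+2at))$. For $t=\varepsilon x$, this is at most $2\exp(-\varepsilon^2/(24\gamma))\le\delta$. ∎

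THEOREM 6. *Under the assumptions of this section, let $l\ge0$ and $\varepsilon,\delta\in(0,1/4]$ be rational. Each of the following can be computed in time polynomial in $1/\varepsilon$ and the binary length of the data.*

I. *A policy $\hat\pi$ and a number $p\ge0$ such that*

$$V(\hat\pi,(1-\varepsilon)l)\ge p\ge V^*(l)-\varepsilon V^*(l)\bigl(1-V^*(l)\bigr)-\delta.$$

II. *Given finitely many rational levels $x_k\in[0,l]$ and rational probabilities $p_k$, a policy $\hat\pi$ such that*

$$V(\hat\pi,(1-\varepsilon)x_k)\ge p_k-\Gamma-\varepsilon\quad\text{for all }k,
\qquad\Gamma=\inf_\pi\max_k\bigl(p_k-V(\pi,x_k)\bigr).$$

III. *A single policy $\hat\pi$ such that*

$$V(\hat\pi,(1-\varepsilon)x)\ge V^*(x)-\varepsilon^*(l)-\varepsilon\qquad\text{for all }x\in[0,l].$$

*Proof.* It suffices to prove the statements with $\varepsilon$ and $\delta$ multiplied by absolute constants.

Adjoin the counter to the state, merging all its values above $l$. This gives a model of Section 2 of polynomial size. For $x\le l$, let $g_x$ be the indicator that the counter exceeds $(1-\varepsilon)x$. Put $H=|S|(\lfloor l\rfloor+1)+1$.

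Take any original policy $\pi$, and stop it when the return exceeds $l$ or the exit reward has been collected. Every $|S|$ consecutive running stages contain a cycle, so it stops within $H$ stages. By Property 4, its expected payoff $g_x$ is at least $V(\pi,x)-\delta$.

Conversely, a policy $\hat\pi$ of the enlarged model can be run in the original one by simulating the counter and continuing arbitrarily after it stops. Property 4 at level $(1-\varepsilon)x$ shows that $V(\hat\pi,(1-\varepsilon)^2x)$ is at least its expected payoff $g_x$ minus $\delta$.

Part I now follows from Theorem 5 with payoff $g_l$ and

$$p=\max\{0,\ \langle\hat p,g_l\rangle-3\delta/2\},$$

since $t-\varepsilon t(1-t)$ is increasing with slope at most $2$. Part II follows from Corollary 5.2 with the payoffs $g_{x_k}$ and $\delta=\varepsilon$.

For III, let the levels $x_k$ be $0$ and those numbers $l(1-\varepsilon)^k$, $k\ge1$, that are at least $(1-\varepsilon)^2$. Part I at level $x_k/(1-\varepsilon)$, with $\delta=\varepsilon$, gives numbers $p_k$ such that

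$$V^*(x_k)\ge p_k\ge V^*\bigl(x_k/(1-\varepsilon)\bigr)-2\varepsilon.$$

Apply II to these data. The first inequality gives $\Gamma\le\varepsilon^*(l)$. For $1\le x\le l$, choose $x_k\in[(1-\varepsilon)^2x,(1-\varepsilon)x]$. Then

$$V(\hat\pi,(1-\varepsilon)^3x)\ge V(\hat\pi,(1-\varepsilon)x_k)\ge V^*(x)-\varepsilon^*(l)-3\varepsilon.$$

For $x<1$, use the level $0$, since the return is an integer. ∎

## 8. NECESSITY OF THE RESTRICTIONS AND EXAMPLES

Theorem 5 depends on the horizon only through its logarithm, and one may ask whether the horizon can be dropped. A ceiling allows the controller to repeat a trial indefinitely under identical conditions. The outcome may then be decided by events of doubly exponentially small probability.

THEOREM 7. *For the model of Section 2, it is NP-hard to distinguish $J_\infty\ge4/5$ from $J_\infty\le1/8$.*

*Proof.* Take a 3-CNF formula with $n$ variables and $m\ge1$ clauses. Assign the first $n$ primes to the variables, and let $C$ be their product. An integer $y$ makes a variable true if its prime divides $y$. Every assignment is represented in $[0,C-1]$.

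Whether $y$ satisfies clause $k$ depends only on $y$ modulo the product $M_k$ of at most three primes. Put $\vartheta=1/(8m)$ and $\rho=\vartheta^2$. Let $u_k(y)=\rho$ if $y$ satisfies clause $k$, and $u_k(y)=1$ otherwise.

The process runs in rounds of two phases. Only one goal state has payoff $1$; all other states have payoff $0$.

The first phase begins in a waiting state with the stock reset to $C$. Each of its actions requires and consumes one unit. At the waiting state there are two actions. One remains there with probability $\rho$. The other moves to state $(k,0)$ with probability $\rho u_k(0)/m$, for each $k$. From $(k,t)$, with $t$ taken modulo $M_k$, the only action moves to $(k,t+1)$ with probability $\rho u_k(t+1)/u_k(t)\le1$. All remaining probability leads to the second phase. If the stock reaches zero while the process is still in the first phase, it is ruined.

Suppose that the controller leaves the waiting state so as to have $y$ units on arrival. The product of the transition probabilities telescopes, and the probability of ruin in this round is

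$$\rho^C\,\frac1m\sum_ku_k(y).$$

If the controller never leaves, the probability is $\rho^C$. The least ruin probability $f$ is therefore $\rho^{C+1}$ if the formula is satisfiable, and at least $\rho^C/m$ otherwise.

The second phase begins with the stock reset to $0$. One action adds a unit, up to the capacity, and remains in this phase with probability $\rho$. Another requires stock $C$ and reaches the goal with probability $\vartheta$. All remaining probability starts a new round. The largest probability of reaching the goal in this phase is $\rho^C\vartheta$.

If the formula is satisfiable, repeat the best choices. The ratio of the probability of ruin to that of success is $\vartheta/(1-f)\le1/4$, so $J_\infty\ge4/5$.

If it is not, then under any policy each round ends with payoff $0$ with conditional probability at least $\rho^C/m$. The expected number of rounds is thus at most $m\rho^{-C}$, and $J_\infty\le m\vartheta=1/8$. The model has polynomial size. ∎

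Three examples account for other restrictions.

EXAMPLE 1. The factor $1-\varepsilon$ on the return level in Theorem 6 cannot be removed unless P = NP. Let the stock be the free capacity of a knapsack, and visit $n$ items in order. Skipping an item earns $1$. Taking it consumes its weight and earns $1$ plus its value. Then $V^*(n+x)$ is $1$ if some packing has value greater than $x$, and $0$ otherwise.

EXAMPLE 2. The dependence on $1/\varepsilon$ in Theorem 5 cannot be replaced by $\log(1/\varepsilon)$ unless P = PSPACE. For acyclic processes, it is PSPACE-hard to decide whether some policy stays within a budget with at least a given probability [3, Theorem 7]. Let the stock be the remaining budget. The optimal probability has a denominator of polynomial length, so polynomially many correct digits determine it.

EXAMPLE 3. Unless P = NP, Theorem 5 does not extend to all nondecreasing stock updates computable in polynomial time. Let the stocks $1,\dots,C$ encode the assignments of a formula, and start at $C$. A single action requires one unit. It leaves a satisfying stock unchanged and lowers any other stock by one; this update is nondecreasing. The action reaches the goal with probability $1/(4C)$, so $H=4C$ covers all policies. The value is $1$ if the formula is satisfiable, and at most $1/4$ otherwise.

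## 9. SUMMARY

We have studied finite MDPs with one integer stock that is subject to requirements, ceilings, and increments of either sign. A policy that is nearly as good as every policy of expected duration at most $H$ can be computed in time polynomial in the input length, $\log H$, $1/\varepsilon$, and $\log(1/\delta)$. The stock constraints are met exactly, and the error is relative in both reliability and risk, up to the additive term $\delta$. Transient and discounted models need no separate horizon bound, whereas the unrestricted problem is NP-hard to approximate.

For nonnegative rewards with a positive total on every cycle, the method gives approximate solutions of the single point, multilevel, and local stochastic order models, with the return level relaxed by a factor $1-\varepsilon$. It does not cover the complete stochastic order model with a stock, stocks subject to proportional leakage, or models with an opposing player.
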